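# MEASURE-VALUED LAGRANGE MULTIPLIERS AND THE SCHUR PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fritz John conditions are studied for a locally Lipschitz minimization problem, constrained by a closed convex cone with interior in a Banach space. The multiplier is a measure, which averages the Clarke derivatives of the scalarized constraints at the minimum point. On weakly compact convex sets of tangent directions, the conditions hold with an error term whose best constant is found for every such cone. For the cone defined by a norm, this constant vanishes exactly when the norm has the 1-Schur property. The conditions hold without error, for all problems with a convex tangent cone and a given constraint value, exactly when the nearly active functionals satisfy a norm compactness condition. Otherwise they fail for a problem in one real variable; this corrects a theorem of Craven. For the $\ell_1$ norm cone, with the variable restricted to a convex set in a separable space, a measure with $N$ atoms gives an error $O(1/N)$, uniformly over unit tangent directions. This order is best possible.

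*Mathematics subject classification*: 90C48, 49J52, 46B20.

## 1. Introduction and preliminaries

The subject of this paper is the problem

$$\text{Minimize } f(x)\ \text{ subject to } -g(x)\in S,\quad x\in\Delta. \tag{1}$$

Here $\Delta$ is a subset of a real normed space $X$, and $S\ne Y$ is a closed convex cone with interior in a real Banach space $Y$, with dual cone $S^*\subset Y'$. Throughout, $a$ denotes a local minimum of (1). The real function $f$ and the $Y$-valued function $g$ are defined and Lipschitz near $a$. Fix $s_0\in\operatorname{int}S$, and put

$$B=\{b\in S^*:\langle b,s_0\rangle=1\},\qquad p(y)=\max_{b\in B}\langle b,y\rangle .$$

Then $B$ is convex and weak\* compact, and $-y\in S$ if and only if $p(y)\le0$. The *tangent cone* $V$ consists of those $v$ for which $a+\alpha_jv_j\in\Delta$ with some $\alpha_j\downarrow0$ and $v_j\to v$; it is closed. Clarke's derivative [1] of a real function $\varphi$ is

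$$\varphi^0(a;v)=\limsup_{x\to a,\ \alpha\downarrow0}\alpha^{-1}[\varphi(x+\alpha v)-\varphi(x)].$$

It is sublinear and continuous in $v$ when $\varphi$ is Lipschitz near $a$.

A *multiplier* will mean a pair $(\tau,\rho)$, where $\tau\ge0$, $\rho$ is a nonnegative Radon measure on $B$, and $\tau+\rho(B)=1$. It determines

$$\Phi(v)=\tau f^0(a;v)+\int_B(bg)^0(a;v)\,\rho(db),\qquad \lambda=\int_B b\,\rho(db).$$

(The first integrand is bounded, and is Borel since it is a decreasing limit of weak\* lower semicontinuous functions.) Craven [2, Theorem 3] asserts that, when $V$ is convex, some multiplier satisfies

$$\Phi(v)\ge0\quad(v\in V),\qquad \langle\lambda,g(a)\rangle=0. \tag{2}$$

This asks nothing of $g$ beyond a Lipschitz condition, although each derivative is formed with $b$ held fixed. The proof combines the compactness of $B$, which holds for the weak\* topology, with the continuity of $b\mapsto(bg)^0(a;v)$, which [2, Lemma 5] establishes only for the norm topology. For which cones is (2) true, and by how much can it fail for the others?

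The second question is answered by the number

$$\delta=\sup\Big\{\limsup_j p(y+z_j)-\sup_{b\in B}\limsup_j\langle b,y+z_j\rangle\ :\ y\in Y,\ \|z_j\|\le1\Big\}, \tag{3}$$

which lies between $0$ and $2\sup_B\|b\|$. Theorem 1 shows that $\delta$ is the best constant in an error term for (2), on weakly compact convex sets of directions. For the cone defined by a norm, $\delta=0$ is the 1-Schur property of Kalenda and Spurný (see [7], [8]). Theorem 2 answers the first question, separately for each value of $g(a)$. The two answers differ. For example, with the $\ell_1$ norm cone and reflexive $X$, the error can always be made arbitrarily small, but cannot always be removed. Theorems 3 and 4 concern the number of atoms that $\rho$ needs, when the directions satisfy an attainability condition which is automatic for convex $\Delta$.

The closest earlier results known to me avoid the difficulty in one of two ways. Some restrict $g$ to the compactly Lipschitzian functions of Thibault [13], or to variants of them, as in Glover [4] and Glover and Craven [5]. Others enlarge the derivative by letting $b$ vary together with $x$, as in Clarke [1, Section 2.8] and the coderivative conditions of Mordukhovich and Nghia [10]. Neither device is used here.

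The following case of Fan's minimax theorem [3] is needed several times. Let $P$ be a compact convex set and $Q$ a convex set. If a real function on $P\times Q$ is convex and lower semicontinuous in the first variable, and concave in the second, then $\min_P\sup_Q=\sup_Q\min_P$.

Let $A:X\to Y$ be any continuous linear map, possibly zero, and let $L$ be a Lipschitz constant for $g-A$ near $a$.

LEMMA 1. *Let $v\in V$ and $f^0(a;v)<0$. Then there are $\alpha_j\downarrow0$ and $y_j\in Y$ such that*

$$p(g(a)+\alpha_jy_j)>0,\qquad \limsup_j\|y_j-Av\|\le L\|v\|,$$

*and $\limsup_j\langle b,y_j\rangle\le(bg)^0(a;v)$ for every $b\in Y'$.*

PROOF. Take $x_j=a+\alpha_jv_j\in\Delta$, with $\alpha_j\downarrow0$ and $v_j\to v$. For large $j$ we have $f(x_j)<f(a)$, so $x_j$ is not feasible, and $p(g(x_j))>0$. Put $y_j=\alpha_j^{-1}[g(x_j)-g(a)]$. Replacing $v_j$ by $v$ changes $y_j$ by $o(1)$, which gives the other two assertions. ∎

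Counterexamples will be built from sequences, as follows. Put $t_j=\exp(-\exp j)$ for $j\ge1$.

LEMMA 2. *For each bounded sequence $(y_j)$ in $Y$, there is a Lipschitz function $h:[-t_1,t_1]\to Y$ with $h(0)=0$ and $h(t_j)=t_jy_j$, such that $h(t)/t$ lies on the segment $[y_j,y_{j+1}]$ for $t_{j+1}\le t\le t_j$, and*

$$(bh)^0(0;1)\le\limsup_j\langle b,y_j\rangle\qquad(b\in Y').$$

*If $\|y_j-y\|\le1$ for all $j$, then every number greater than $1$ is a Lipschitz constant for $h(t)-ty$ on some neighbourhood of $0$.*

PROOF. Let $\gamma(j)=y_j$, with $\gamma$ affine between consecutive integers. For $t\ne0$, put $h(t)=t\gamma(s)$, where $s=\log\log(1/|t|)$. Then $h$ is continuous, and away from $0$ and the points $\pm t_j$,

$$h'(t)=\gamma(s)-\gamma'(s)/\log(1/|t|).$$

The last term tends to zero with $t$. The assertions follow by integration. ∎

## 2. Necessary conditions with an error term

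By positive homogeneity, (3) gives

$$\limsup_jp(y+z_j)\le\sup_{b\in B}\limsup_j\langle b,y+z_j\rangle+\delta\limsup_j\|z_j\| \tag{4}$$

for every $y\in Y$ and every bounded sequence $(z_j)$.

THEOREM 1. *Let $a$ be a local minimum of* (1), *let $D\subset V$ be convex and weakly compact, and let $\varepsilon>0$. Then some multiplier, with $\rho$ finitely supported, satisfies*

$$\Phi(v)\ge-\delta L\|v\|-\varepsilon\quad(v\in D),\qquad -\varepsilon\le\langle\lambda,g(a)\rangle\le0. \tag{5}$$

*No nonnegative constant smaller than $\delta$ has this property, even if arbitrary Radon measures are allowed and only problems with $X=\mathbf R$, $V=\mathbf R_+$ and linear $f$ are considered.*

PROOF. On replacing $D$ by the convex hull of $D\cup\{0\}$, we may assume that $0\in D$. For $v\in D$ and finitely supported multipliers, put

$$\Psi(v;\tau,\rho)=\Phi(v)+\langle\lambda,g(a)\rangle+\delta L\|v\|.$$

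We claim that $\sup_{\tau,\rho}\Psi\ge0$ for each $v$. If $f^0(a;v)\ge0$, take $\tau=1$. Otherwise apply Lemma 1. For $\alpha_j<1$,

$$0<p(g(a)+\alpha_jy_j)\le(1-\alpha_j)p(g(a))+\alpha_jp(g(a)+y_j).$$

Since $p(g(a))\le0$, it follows that $p(g(a)+y_j)>0$. Now (4), with $y=g(a)+Av$ and $z_j=y_j-Av$, gives

$$0\le\sup_{b\in B}\big[\langle b,g(a)\rangle+(bg)^0(a;v)\big]+\delta L\|v\|.$$

The claim follows on taking $\tau=0$ and point masses for $\rho$.

The function $\Psi$ is affine in $(\tau,\rho)$. It is convex and continuous in $v$, hence weakly lower semicontinuous. By the minimax theorem, one finitely supported multiplier has $\Psi\ge-\varepsilon$ throughout $D$. As $\langle\lambda,g(a)\rangle\le0$, this gives the first part of (5). Setting $v=0$ gives the second.

To prove sharpness, let $0\le\delta'<\delta''<\delta$. Choose $y$ and $(z_j)$ for which the difference in (3) exceeds $\delta''$. After passing to a subsequence, and adding a multiple of $s_0$ to $y$, the vectors $y_j=y+z_j$ satisfy

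$$p(y_j)>0\quad(j\ge1),\qquad \limsup_j\langle b,y_j\rangle\le-\delta''\quad(b\in B).$$

Take $g=h$ from Lemma 2, $f(t)=-\delta''t$, and $\Delta=\{0,t_1,t_2,\dots\}$. The only feasible point is $a=0$, and $V=\mathbf R_+$. Every multiplier has $\Phi(1)\le-\delta''$. With $At=ty$, we may choose $L>1$ and $\varepsilon>0$ so that $\delta'L+\varepsilon<\delta''$. Then (5), with $\delta'$ in place of $\delta$, fails for $D=\{1\}$. ∎

COROLLARY. *The following are equivalent.*

(i) $\delta=0$.

(ii) *For each local minimum of a problem* (1) *with $X$ reflexive and $V$ convex, and each $\varepsilon>0$, some multiplier satisfies $\Phi(v)\ge-\varepsilon\|v\|$ on $V$ and $|\langle\lambda,g(a)\rangle|\le\varepsilon$.*

(iii) *Statement* (ii) *holds for $X=\mathbf R$.*

PROOF. For (i)⇒(ii), take $D=\{v\in V:\|v\|\le1\}$. Clearly (ii)⇒(iii). The sharpness example gives (iii)⇒(i). ∎

The *norm cone* over a Banach space $Z$ is

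$$S_Z=\{(r,z)\in\mathbf R\times Z: r\ge\|z\|\}.$$

Give $Y=\mathbf R\times Z$ the norm $|r|+\|z\|$, and take $s_0=(1,0)$. Then $B=\{(1,\beta):\|\beta\|\le1\}$ and $p(r,z)=r+\|z\|$. Passing to subsequences along which the real components converge shows that $\delta=0$ if and only if

$$\limsup_j\|z_j\|=\sup_{\|\beta\|\le1}\limsup_j\langle\beta,z_j\rangle$$

for all bounded sequences in $Z$. By [7, Proposition 5.1], this is the *1-Schur property* of $Z$. It holds for the dual of any subspace of $c_0$, and so for $\ell_1$ [8, Theorem 1.1]. It also holds for the Lipschitz-free space over a proper purely 1-unrectifiable metric space [7, Example 5.5]. On the other hand, $\delta\ge1$ if $Z$ contains a weakly null sequence of unit vectors.

## 3. Exact necessary conditions

Fix $\bar y\in-S$, and let $B_0=\{b\in B:\langle b,\bar y\rangle=0\}$. The relevant condition at $\bar y$ is:

(C) *every sequence $(b_j)$ in $B$ with $\langle b_j,\bar y\rangle\to0$ has a norm convergent subsequence.*

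When $\delta=0$, the example of Section 2 is not available, and a supremum which is not attained must be found instead. The next lemma serves this purpose. It is a version, for convex functions, of Maurey's construction of symmetric types [9], and its proof uses James's blocking argument [6]. A *block sequence* in $\ell_1$ is an infinite sequence of unit vectors with successive finite supports. Its linear span is a *block subspace*.

LEMMA 3. *Let $\chi$ be a Lipschitz convex function on $\ell_1$. There are a block sequence $(u_j)$ and a Lipschitz convex function $F$ such that, for each $x\in\ell_1$,*

$$\lim_{k\to\infty}\ \sup\big\{|\chi(x+u)-F(x)| : u\in\operatorname{span}\{u_j:j\ge k\},\ \|u\|=1\big\}=0. \tag{6}$$

PROOF. Fix $x$, $\varepsilon>0$ and a block subspace $Z$. Put $\psi(u)=\max\{\chi(x+u),\chi(x-u)\}$. Let $m_k$ be the infimum of $\psi$ over the unit vectors of $Z$ supported beyond $k$. Then $m_k$ increases to a finite limit $m$.

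Choose $k$ with $m_k>m-\varepsilon$, and a block sequence $(v_i)$ in $Z$, supported beyond $k$, with $\psi(v_i)<m+\varepsilon$. Each unit vector of its span is a convex combination of the vectors $\pm v_i$. Hence $|\psi-m|<\varepsilon$ on the unit sphere of this span.

Suppose that two disjointly supported vectors $u,u'$ on this sphere satisfy $\chi(x+u)\le m-3\varepsilon$ and $\chi(x+u')\le m-3\varepsilon$. Convexity then gives $\psi(\frac12(u-u'))<m-\varepsilon$, which is impossible, since $\frac12(u-u')$ is a unit vector. So, after discarding finitely many $v_i$, we have a block subspace of $Z$ on whose unit sphere $\chi(x+\cdot)$ varies by at most $4\varepsilon$.

Let $(x_n)$ list a countable dense set, each element occurring infinitely often. Apply the preceding step successively, with $x=x_n$ and $\varepsilon=1/n$, to obtain block subspaces $Z_1\supset Z_2\supset\cdots$. Choose a block sequence with $u_j\in Z_j$. Then $F(x)=\lim_j\chi(x+u_j)$ exists and (6) holds on the dense set, and hence everywhere by the Lipschitz condition. The limit $F$ is convex and Lipschitz. ∎

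LEMMA 4. *If* (C) *fails, there is a bounded sequence $(y_j)$ in $Y$ such that*

$$\limsup_j\langle b,y_j\rangle<0\qquad(b\in B_0), \tag{7}$$

$$p(\bar y+ty)>0\qquad(y\in[y_j,y_{j+1}],\ t\ge t_{j+1},\ j\ge1). \tag{8}$$

PROOF. The set $B_0$ is nonempty, as it contains the weak\* cluster points of any sequence violating (C).

*Step 1.* Suppose that there are $c>0$, $b_j\in B$ and a bounded sequence $(z_j)$ with

$$\langle b_j,\bar y\rangle\to0,\qquad\langle b_j,z_j\rangle\ge c,\qquad \lim_k\langle b,z_k\rangle=0\quad(b\in B_0\cup\{b_1,b_2,\dots\}). \tag{9}$$

Let $M$ bound $|\langle b,z_j\rangle|$ for $b\in B$. Put $\theta=c/(2c+2M)$ and $\eta=\theta c/4$. On passing to a subsequence, we may assume that

$$|\langle b_j,z_{j+1}\rangle|\le2\eta,\qquad|\langle b_j,\bar y\rangle|<\eta t_{j+1}.$$

Let $z=sz_j+(1-s)z_{j+1}$, with $0\le s\le1$. If $s\ge\theta$, then $\langle b_j,z\rangle\ge\theta c-2\eta=2\eta$. If $s\le\theta$, then $\langle b_{j+1},z\rangle\ge c-\theta(c+M)\ge2\eta$. Hence $y_j=z_j-\eta s_0$ satisfies (7) and (8).

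*Step 2.* Suppose that $B_0$ is norm compact. Since (C) fails, there are $c>0$ and a sequence $(b_j)$ in $B$, with $\langle b_j,\bar y\rangle\to0$, whose terms are at least $3c$ apart. Only finitely many terms can lie within distance $c$ of a given finite-dimensional subspace.

Select a subsequence inductively as follows. Let $E_k$ be spanned by the terms already selected and a finite $(1/k)$-net of $B_0$. Take as the new $b_k$ a later term with $\operatorname{dist}(b_k,E_k)>c$. Since $E_k$ is weak\* closed, some $z_k$ in the unit ball of $Y$ is annihilated by $E_k$ and has $\langle b_k,z_k\rangle>c$. Then (9) holds, and Step 1 applies.

*Step 3.* Suppose that $B_0$ is not norm compact. Give it the weak\* topology, and define $J:Y\to C(B_0)$ by $(Jy)(b)=\langle b,y\rangle$. The adjoint of $J$ maps the point masses onto $B_0$, so $J$ is not compact, by Schauder's theorem. Choose a bounded sequence $(w_j)$ with $\inf_{i\ne j}\|Jw_i-Jw_j\|>0$.

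By Rosenthal's theorem [12], every bounded sequence in a Banach space has a subsequence which is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$. Apply this to $(Jw_j)$. In the first case, (9) holds with $z_j=\pm(w_{2j}-w_{2j+1})$, for suitable signs and suitable $b_j\in B_0$.

In the second case, define $T:\ell_1\to Y$ by $Tx=\sum x_jw_j$, and put

$$q(y)=\max_{b\in B_0}\langle b,y\rangle,\qquad\chi=q\circ T.$$

For some $c>0$ we have $\max\{\chi(x),\chi(-x)\}=\|JTx\|\ge c\|x\|$. Take $(u_j)$ and $F$ from Lemma 3. Both $\chi(u_j)$ and $\chi(-u_j)$ tend to $F(0)$, so $F(0)\ge c>\chi(0)$.

By Mazur's theorem (see [11]), a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. We may therefore fix $x$ with $F(x)>\chi(x)$, at which $F$ has a Gâteaux derivative $\xi$. Changing the signs of some $u_j$ preserves (6), so we may assume that $\langle\xi,u_j\rangle\le0$ for all $j$.

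Let $b\in B_0$, and put $m=\limsup_j\langle b,Tu_j\rangle$. Then

$$\langle b,Tx'\rangle+m\le F(x')\qquad(x'\in\ell_1).$$

If equality held at $x'=x$, then $b\circ T$ would be a subgradient of $F$ at $x$, and hence equal to $\xi$. This would give $m\le0$ and $F(x)\le\langle b,Tx\rangle\le\chi(x)$, contrary to the choice of $x$. Therefore

$$\limsup_j\langle b,T(x+u_j)\rangle<F(x)\qquad(b\in B_0). \tag{10}$$

The segments $[u_j,u_{j+1}]$ consist of unit vectors. By (6), there are $\varepsilon_j\to0$ such that $\chi(x+u)>F(x)-\varepsilon_j$ on each of these segments having $u_j$ as an endpoint. Put

$$y_j=T(x+u_j)-(F(x)-\varepsilon_j)s_0 .$$

Then (10) gives (7). Also $q>0$ on each $[y_j,y_{j+1}]$, and $p(\bar y+ty)\ge tq(y)$ for $t>0$. This gives (8). ∎

THEOREM 2. *Let $S\neq Y$ be a closed convex cone with interior in a Banach space $Y$, and let $\bar y\in-S$. The following are equivalent.*

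(i) *At every local minimum of a problem* (1) *with $g(a)=\bar y$ and $V$ convex, some multiplier satisfies* (2).

(ii) *Statement* (i) *holds for problems with $X=\Delta=\mathbf R$ and $f(t)=-t$.*

(iii) *Condition* (C) *holds at $\bar y$.*

PROOF. Clearly (i)⇒(ii). Suppose that (C) fails. Apply Lemma 2 to the sequence of Lemma 4, and put $g=\bar y+h$. By (8), no $t\in(0,t_1]$ is feasible, so $a=0$ is a local minimum for $f(t)=-t$. If $\langle\lambda,\bar y\rangle=0$, then $\rho$ is carried by $B_0$. On that set $(bg)^0(0;1)<0$, by (7). Hence $\Phi(1)<0$, and (ii) fails.

Now assume (C), so that $B_0$ is norm compact, possibly empty. Let $v\in V$ with $f^0(a;v)<0$. By Lemma 1, there are $b_j\in B$ with $\langle b_j,\bar y+\alpha_jy_j\rangle>0$. Since $\langle b_j,\bar y\rangle\le0$, we obtain $\langle b_j,\bar y\rangle\to0$ and $\langle b_j,y_j\rangle>0$. A subsequence of $(b_j)$ converges in norm to some $b\in B_0$, and then $(bg)^0(a;v)\ge0$.

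Thus, for each $v\in V$, some multiplier carried by $B_0$ has $\Phi(v)\ge0$. These multipliers form a weak\* compact convex set. On this set $\Phi(v)$ is affine and continuous, because $b\mapsto(bg)^0(a;v)$ is Lipschitz in norm, and the norm and weak\* topologies agree on $B_0$. The minimax theorem, applied to $-\Phi$, gives one such multiplier with $\Phi\ge0$ on $V$. It satisfies (2). ∎

REMARKS. At $\bar y=0$, condition (C) says that $B$ is norm compact, and it then holds at every $\bar y$. So Theorem 3 of [2] is true for a cone $S$ exactly when $B$ is norm compact. This is the case for the nonnegative functions in $C^1[0,1]$, since the inclusion into $C[0,1]$ is compact. For the nonnegative functions in $C[0,1]$, condition (C) fails at every boundary point $\bar y$ of $-S$: take point masses at distinct points tending to a zero of $\bar y$. When $B_0$ is a single point, (C) is Šmulian's criterion for Fréchet differentiability of $p$ at $\bar y$ (see [11]).

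Norm compactness of $B$ implies $\delta=0$, as is seen by taking a convergent subsequence of functionals attaining $p(y+z_j)$. If $Y$ contains no copy of $\ell_1$, the converse holds. Indeed, when $B$ is not norm compact, Step 3 with $\bar y=0$ must then lead to (9), which gives $\delta>0$. In contrast, for the norm cone over any infinite-dimensional 1-Schur space, the approximate conditions of the Corollary always hold, while (2) can fail.

## 4. Conditions with a single multiplier

In this section and the next, $W\subset V$ is a convex cone of *attainable* directions, meaning that

$$\operatorname{dist}(a+\alpha v,\Delta)=o(\alpha)\quad\text{as }\alpha\downarrow0\qquad(v\in W). \tag{11}$$

One may take $W=V$ if $\Delta$ is convex, and Clarke's tangent cone in general. Put

$$G=(f-f(a),g),\qquad \hat B=\{(\tau,(1-\tau)b):0\le\tau\le1,\ b\in B\}.$$

The set $\hat B$ is convex and weak\* compact, with support function $\hat p(r,y)=\max\{r,p(y)\}$. Since $a$ is a local minimum, $\hat p(G(x))\ge0=\hat p(G(a))$ for $x\in\Delta$ near $a$.

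LEMMA 5. *Let $d_1,d_2,\ldots\in W$. There are $\Lambda_j\in\hat B$ and $y_j^i\in\mathbf R\times Y$, for $1\le i\le j$, such that*

$$\langle\Lambda_j,G(a)\rangle\to0,\qquad\langle\Lambda_j,y_j^i\rangle\ge-2/j, \tag{12}$$

*and $y^i_j$ is an integral mean of quotients $t^{-1}[G(x+td_i)-G(x)]$ with $t>0$ and $\|x-a\|+t\le1/j$. In particular,*

$$\limsup_j\langle\Lambda,y_j^i\rangle\le(\Lambda G)^0(a;d_i)\qquad(\Lambda\in\mathbf R\times Y'). \tag{13}$$

PROOF. Fix $j$, and put $\eta=1/j$. For small $w\in\mathbf R^j$, let $H(w)=G(a+\sum w_id_i)$ and $|w|=\sum|w_i|$. The distance function is Lipschitz, so (11) holds uniformly on the compact convex hull of $d_1,\dots,d_j$. Hence, for some small $r>0$,

$$\hat p(H(w))\ge-\eta|w|\qquad(w\ge0,\ |w|\le r).$$

For small $t>0$, put $H_t(w)=\int_{[0,1]^j}H(w+ts)\,ds$. Then $H_t-H=O(t)$ uniformly. Moreover $H_t$ is continuously differentiable, and $\partial_iH_t(w)$ is the mean of

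$$t^{-1}[H(w+ts+te_i)-H(w+ts)]$$

over the face $s_i=0$ of the cube, where $e_i$ is the $i$th coordinate vector.

Let $w_t$ minimize $\hat p(H_t(w))+2\eta|w|$ over $w\ge0$, $|w|\le r$. Comparison with $w=0$ gives $\eta|w_t|=O(t)$. For small $t$, each $\mu\ge0$ with $|\mu|=1$ is therefore a feasible direction at $w_t$. By the formula for the directional derivative of a support function,

$$\max_{\Lambda\in K_t}\langle\Lambda,H_t'(w_t)\mu\rangle\ge-2\eta,$$

where $K_t$ is the face of $\hat B$ on which $\hat p(H_t(w_t))$ is attained. The minimax theorem gives one $\Lambda(t)\in K_t$ with $\langle\Lambda(t),\partial_iH_t(w_t)\rangle\ge-2\eta$ for all $i$.

As $t\downarrow0$, we have $H_t(w_t)\to G(a)$, and so $\langle\Lambda(t),G(a)\rangle\to\hat p(G(a))=0$. Take $\Lambda_j=\Lambda(t)$ and $y_j^i=\partial_iH_t(w_t)$, with $t$ sufficiently small depending on $j$. ∎

THEOREM 3. *Let $a$ be a local minimum of* (1), *let the convex cone $W$ satisfy* (11), *let $d_1,\dots,d_k\in W$, and let $\varepsilon>0$. Then some $(\tau,\lambda)\in\hat B$ satisfies*

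$$(\tau f+\lambda g)^0(a;d_i)\ge-\delta L\|d_i\|-\varepsilon\quad(1\le i\le k),\qquad-\varepsilon\le\langle\lambda,g(a)\rangle\le0.$$

PROOF. Apply Lemma 5, repeating directions as necessary. Put $y_j^0=G(a)$, $c_0=0$, and $c_i=\delta L\|d_i\|$ for $1\le i\le k$. For $\mu$ in the unit simplex of $\mathbf R^{k+1}$, let $y_j^\mu=\sum_{i=0}^k\mu_iy_j^i$.

By (12), $\liminf_j\hat p(y_j^\mu)\ge0$. For large $j$, the $Y$-component of $y_j^\mu$ lies within $L\sum_{i\ge1}\mu_i\|d_i\|$ of the fixed vector $\mu_0g(a)+\sum_{i\ge1}\mu_iAd_i$. Consequently, along every subsequence,

$$\sup_{\Lambda\in\hat B}\limsup_j\langle\Lambda,y_j^\mu\rangle\ge-\mu\cdot c. \tag{14}$$

To see this, take $\Lambda=(1,0)$ if the real components have nonnegative upper limit. Otherwise apply (4) to the $Y$-components.

Let $(\mu^l)$ be dense in the simplex. Using (14) successively, choose $\Lambda^l\in\hat B$ and nested subsequences such that, along the $l$th subsequence, the vector $(\langle\Lambda^l,y_j^i\rangle)_{i=0}^k$ converges to some $u^l$ with $\mu^l\cdot(u^l+c)\ge-\varepsilon/2$. Pass to the diagonal subsequence.

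Let $U$ be the set of all limits $\lim_j(\langle\Lambda,y_j^i\rangle)_{i=0}^k$ which exist along this subsequence, for $\Lambda\in\hat B$. It is bounded and convex, and contains every $u^l$. By density,

$$\sup_{u\in U}\mu\cdot(u+c)\ge-\varepsilon/2$$

for every $\mu$ in the simplex. The minimax theorem gives $u\in U$ with $u_i\ge-c_i-\varepsilon$ for $0\le i\le k$. By (13), a corresponding $\Lambda=(\tau,\lambda)$ has the required properties. ∎

Hypothesis (11) cannot be omitted, even when $X=\mathbf R^2$ and $S=\mathbf R_+$, so that $\delta=0$. Let $\varphi(s)=s\sin\log\log(1/|s|)$ near $0$, with $\varphi(0)=0$, and take

$$f=x_2-\varphi(x_1)-\tfrac12x_1,\qquad g=-x_2+\varphi(x_1)-\tfrac12x_1,\qquad\Delta=\{0\}\cup\{\max(f,g)>0\}.$$

Then $a=0$ is a minimum. Every ray from $0$ meets $\Delta\setminus\{0\}$ arbitrarily near $0$, so $V=\mathbf R^2$. However, $(\tau f+\lambda g)^0(0;\cdot)$ is negative at one of $\pm e_2$ if $\tau\ne\lambda$, and at $e_1$ if $\tau=\lambda=\frac12$. By compactness of $\hat B$, the error in these three directions is bounded away from zero.

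## 5. The number of atoms

For the $\ell_1$ norm cone, one atom suffices for any finite set of attainable directions, by Theorem 3. An estimate uniform over all unit directions may require many atoms.

THEOREM 4. *Let $S=S_{\ell_1}$, and let $X$ be separable. Let $a$ be a local minimum of* (1), *let the convex cone $W$ satisfy* (11), *and let $L$ be a Lipschitz constant for $g$ itself near $a$. For each $N\ge1$, there is a multiplier, with $\rho$ carried by at most $N$ points, such that*

$$\Phi(v)\ge-\frac{2L}{N}\|v\|\quad(v\in W),\qquad|\langle\lambda,g(a)\rangle|\le\frac{2\|g(a)\|}{N}. \tag{15}$$

*The order $1/N$ is best possible. There is a problem with $X=\Delta=\mathbf R\times\ell_1$ for which, if $\rho$ is carried by at most $N$ points and $\Phi\ge-\varepsilon\|\cdot\|$ on $X$, then $\varepsilon\ge1/(2N+1)$.*

PROOF. Apply Lemma 5 to a dense sequence $(d_i)$ in $W$. Write

$$\Lambda_j=\big(\tau_j,(1-\tau_j)(1,\beta_j)\big),\qquad y_j^i=(s_j^i,r_j^i,w_j^i)\in\mathbf R\times\mathbf R\times\ell_1 .$$

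Along a diagonal subsequence, $\tau_j\to\tau$ and $\beta_j\to\beta$ weak\*, while for each $i$ we have $s_j^i\to s^i$, $r_j^i\to r^i$, and $w_j^i\to w^i$ coordinatewise. Here $\|w^i\|\le L\|d_i\|$. Put $z_j^i=w_j^i-w^i$; we may also assume that $\|z_j^i\|\to m^i$. From (12),

$$\tau s^i+(1-\tau)\big[r^i+\langle\beta,w^i\rangle+m^i\big]\ge0,\qquad(1-\tau)\langle(1,\beta),g(a)\rangle=0. \tag{16}$$

We now use a gliding hump argument. List the pairs $(i,n)$, with $1\le n\le N$, so that each occurs infinitely often. At step $k$, with pair $(i,n)$, choose a large index $j_k>j_{k-1}$ and a finite interval $I_k$ of coordinates, beyond the previous intervals, such that the part of $z^i_{j_k}$ outside $I_k$ has norm less than $1/k$. This is possible because $z_j^i\to0$ coordinatewise. Allot $I_k$ to $n$, and define $\beta^n$ on $I_k$ to be the sign of $z_{j_k}^i$. Outside the intervals allotted to $n$, let $\beta^n=\beta$.

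Then $b^n=(1,\beta^n)\in B$, and $\limsup_j\langle\beta^n,z_j^i\rangle=m^i$ for all $i$ and $n$. By (13),

$$f^0(a;d_i)\ge s^i,\qquad(b^ng)^0(a;d_i)\ge r^i+\langle\beta^n,w^i\rangle+m^i. \tag{17}$$

At each coordinate, at most one $\beta^n$ differs from $\beta$, so that

$$\Big\|\frac1N\sum_{n=1}^N\beta^n-\beta\Big\|_\infty\le\frac2N .$$

Let $\rho$ place mass $(1-\tau)/N$ at each $b^n$. Then (16) and (17) give (15) for $v=d_i$, and continuity extends it to $W$.

For the example, write $\xi=(t,x)\in\mathbf R\times\ell_1$, with $\|\xi\|=|t|+\|x\|$. Let $\omega:\mathbf R\to[0,1]$ be Lipschitz, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. Set $h(0)=0$, and for small $\xi\ne0$ put

$$\omega_j(\xi)=\omega\big(\log\log(1/\|\xi\|)-j\big),\qquad h(\xi)=x+\sum_{j\ge1}\omega_j(\xi)(t-x_j)e_j .$$

At each such point, at most two of the $\omega_j$ are nonzero, and at least one equals $1$. Thus some coordinate $h_j(\xi)$ equals $t$.

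The local Lipschitz constant of $\omega_j$ at $\xi$ is $O\big(1/(\|\xi\|\log(1/\|\xi\|))\big)$, uniformly in $j$, whereas $|t-x_j|\le\|\xi\|$. Hence $h$ is Lipschitz near $0$, and the variation of the $\omega_j$ contributes only $o(1)$ to derivatives along lines as $\xi\to0$.

Take

$$f(\xi)=-t,\qquad g(\xi)=\Big(-t+\sum_jh_j(\xi),\ h(\xi)\Big).$$

For small $\xi$ with $t>0$,

$$p(g(\xi))=-t+\sum_j\big(h_j(\xi)+|h_j(\xi)|\big)\ge t>0.$$

So $a=0$ is a local minimum.

For $b=(1,\beta)\in B$, let $\gamma$ be the nonnegative sequence obtained by adding $1$ to each coordinate of $\beta$. Then $bg=-t+\langle\gamma,h\rangle$. Since $\sum_j\omega_j\le2$, and each fixed $\omega_k$ vanishes near $0$,

$$(bg)^0(0;(1,0))\le-1+2\|\gamma\|_\infty,\qquad(bg)^0(0;(0,-e_k))=-\gamma_k .$$

Suppose that $\rho$ has masses $\rho_n$ at points corresponding to $\gamma^n$, for $1\le n\le N$, and that $\Phi\ge-\varepsilon\|\cdot\|$. The directions $(0,-e_k)$ give $\sum_n\rho_n\gamma^n_k\le\varepsilon$ for every $k$. All terms are nonnegative, so $\rho_n\|\gamma^n\|_\infty\le\varepsilon$ for each $n$. The direction $(1,0)$ now gives

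$$-\varepsilon\le\Phi(1,0)\le-1+2N\varepsilon,$$

and hence $\varepsilon\ge1/(2N+1)$. ∎
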